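# Typicality in $\mathcal{SROEL}$: a Dichotomy for Rationality Postulates and Preference Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The description logic $\mathcal{SROEL}(\sqcap,\times)$, the basis of OWL 2 EL, is known to remain tractable when a typicality operator is added and interpreted over ranked orders. We study which other preference orders have this property, for instance checking under monotonic entailment.

First, let the orders be constrained by any fixed consistent set of universal postulates on typicality that do not refer to the whole domain. The problem is polynomial if the postulates define all orders, the ranked orders, the linear orders or one of three degenerate classes. It is coNP-hard in every other case. Thus preferential entailment is tractable, while every such semantics strictly between the preferential and the rational one is coNP-hard.

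Second, for knowledge bases without nominals, we prove a dichotomy for all classes of orders defined by forbidding finite suborders. Here the tractable cases include an infinite hierarchy of further semantics, which we describe explicitly. The lower bounds use the universal role.

## 1 Introduction

Preferential description logics (DLs) compare domain elements by a preference order, and read the typical instances $\mathbf T(C)$ of a concept as its minimal ones [4, 9]. The conditions imposed on the order determine the logic. Arbitrary orders give the preferential logic of Kraus, Lehmann and Magidor [17], and ranked orders give the rational logic of [19]. Between them lie interval orders, which correspond to disjunctive rationality [7, 3], semiorders [21] and many others.

For DLs of the $\mathcal{EL}$ family, this choice has to be reconciled with tractability. Giordano and Theseider Dupré [13] showed that ranked orders are a safe choice: instance checking in $\mathcal{SROEL}(\sqcap,\times)$ stays polynomial when $\mathbf T$ occurs freely in the axioms. They asked whether a calculus can also be given for orders that need not be ranked. For that case a coNP upper bound had been proved, for a smaller language [9].

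In this paper we consider the general question of which assumptions on the order preserve tractability. The results concern monotonic entailment and combined complexity, with the class of orders fixed.

- **The full language (Theorem 1).** We consider every class defined by universal postulates on $\mathbf T$ that do not mention $\top$. Six nonempty classes give a polynomial problem: all orders, ranked orders, linear orders and three degenerate classes. All the others give a coNP-hard problem. The first case answers the question in [13]. For disjunctive rationality the problem is coNP-complete.
- **The language without nominals (Theorem 2).** We consider every class defined by forbidden finite suborders, and again the problem is polynomial or coNP-hard. Ranked orders turn out to lie at the second level of an infinite hierarchy of tractable semantics.

The proofs rest on a notion of *weak product* of orders. A missing weak product lets a knowledge base express a disjunction (Section 3). The classes closed under weak products can be listed (Section 4). The resulting candidates have polynomial algorithms, which use the materialization calculus of Krötzsch [18] (Section 5).

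## 2 Preferential extensions of $\mathcal{SROEL}(\sqcap,\times)$

We use the language of [13]. Concepts and extended concepts are given by
$$C ::= A\mid\top\mid\bot\mid\{a\}\mid C\sqcap C\mid\exists R.C\mid\exists R.\mathit{Self},\qquad E::=C\mid\mathbf T(C)\mid E\sqcap E\mid\exists R.E .$$
A knowledge base (KB) is a finite set of inclusions $E\sqsubseteq E'$, assertions $E(a)$ and $R(a,b)$, and role axioms $R\sqsubseteq S$, $R\circ R'\sqsubseteq S$, $R\sqcap R'\sqsubseteq S$, $E\times E'\sqsubseteq R$ and $R\sqsubseteq E\times E'$. Roles are subject to the restrictions in [18]. The universal role $U$ is defined by $\top\times\top\sqsubseteq U$. A KB or query is *nominal-free* if it contains no concept $\{a\}$. Assertions about individuals are still allowed.

An *order* is a strict partial order, and suborders are always induced. An interpretation is a classical interpretation together with a well-founded order on its domain, and $\mathbf T(C)^I=\mathrm{Min}(C^I)$. There is no unique name assumption.

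A class $\mathcal K$ of finite orders is *hereditary* if it is closed under isomorphism and suborders. The class of all finite orders is $\mathcal O$.

**Definition 1.** Let $\mathcal K$ be hereditary. A *$\mathcal K$-model* of a KB $K$ is a model of $K$ all of whose finite suborders belong to $\mathcal K$. We write $K\models_{\mathcal K}F$ if every $\mathcal K$-model of $K$ satisfies $F$. *Instance checking over $\mathcal K$* is the problem of deciding this, given $K$ and an assertion $F$.

### Postulates and minors

A *term* is built from variables with $\bot$, $\sqcap$, $\sqcup$, set difference and $\mathbf T$. A *postulate* is a Boolean combination of inclusions between terms. It is *valid* in an order if it holds under every assignment of subsets to its variables. For example, rational monotonicity and disjunctive rationality are

(RM) if $\mathbf T(A)\sqsubseteq C$ and $\mathbf T(A)\sqcap B\not\sqsubseteq\bot$, then $\mathbf T(A\sqcap B)\sqsubseteq C$;

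(DR) if $\mathbf T(A\sqcup B)\sqsubseteq C$, then $\mathbf T(A)\sqsubseteq C$ or $\mathbf T(B)\sqsubseteq C$.

Among well-founded orders, (RM) defines the *ranked* ones, in which $x<y$ implies $x<z$ or $z<y$. (DR) defines the *interval orders*, in which $x<y$ and $x'<y'$ imply $x<y'$ or $x'<y$.

**Example 1.** Consider the KB
$$\mathbf T(\mathit{Student})\sqsubseteq\mathit{Young},\qquad \mathbf T(\mathit{Athlete})\sqsubseteq\mathit{Fit},$$
$$(\mathit{Student}\sqcap\mathbf T(\mathit{Fit}))(\mathit{ann}),\qquad(\mathit{Athlete}\sqcap\mathbf T(\mathit{Young}))(\mathit{bob}).$$
Under (RM), Ann is a typical student and Bob is a typical athlete. Over arbitrary orders both statements can fail together. Under (DR), at least one of them holds in every model, but neither is entailed.

A *reduction* $f:R\to P$ is a surjection between orders such that $x<y$ implies $f(x)<f(y)$, and every $p<f(y)$ is the image of some $x<y$. We then say that $R$ *covers* $P$. Reductions compose, restrict to preimages of subsets, and satisfy
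$$\mathrm{Min}(f^{-1}X)=f^{-1}(\mathrm{Min}\,X).\tag{1}$$
An order $P$ is a *minor* of $R$ if some suborder of $R$ covers $P$. The class of minors of members of $\mathcal K$ is $\mathcal K^*$. These notions, and the arguments for the next lemma, come from the theory of subframe logics [6].

**Lemma 1.** The finite orders validating a set $\Gamma$ of postulates form a minor-closed class $\mathcal K_\Gamma$, and every minor-closed class has this form. A well-founded order validates $\Gamma$ iff all its finite suborders belong to $\mathcal K_\Gamma$.

*Proof.* Validity passes to suborders, since terms do not refer to the whole domain. By (1), it passes to images of reductions.

Suppose that a postulate fails in a well-founded order under some assignment. Select a counterexample to each of its false inclusions. Whenever $\mathbf T(s)$ is a subterm and a selected $x$ lies in $s\setminus\mathbf T(s)$, select some $y<x$ in $\mathbf T(s)$. No subterm is used twice along a descending sequence of selections, so the selected set $F$ is finite. By induction, the value of each subterm in $F$ is its original value intersected with $F$. Hence the postulate fails in $F$.

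Finally, $P$ is a minor of a finite order iff that order has nonempty disjoint subsets $X_p$, $p\in P$, with $\mathbf T(X_p\cup X_q)=\bigcup_{r\in\mathrm{Min}\{p,q\}}X_r$ for all $p,q$. So a postulate can exclude any given minor. ∎

### A hierarchy of orders

We write $P+Q$ for the disjoint union, and $P\oplus Q$ for the ordinal sum with $P$ below $Q$. The chains with one and two elements are $\mathbf 1$ and $\mathbf 2$, and ${\downarrow}x=\{y: y<x\}$. The *layers* of an order are the connected components of its incomparability graph. Every order is the ordinal sum of its layers.

**Definition 2.** The classes $\mathcal S_0$ and $\mathcal L_0$ contain only the empty order. A finite order belongs to

- $\mathcal S_{d+1}$ if each of its layers with at least two elements belongs to $\mathcal L_d$;
- $\mathcal L_{d+1}$ if each of its sets ${\downarrow}x$ belongs to $\mathcal S_d$.

Thus $\mathcal S_1$ consists of the chains, $\mathcal L_1$ of the antichains and $\mathcal S_2$ of the ranked orders. In $\mathcal L_2$ the elements below any given one form a chain, and in $\mathcal L_3$ they form a ranked order.

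**Lemma 2.**
(i) The classes $\mathcal S_d$ and $\mathcal L_d$ are minor-closed and contained in $\mathcal S_{d+1}\cap\mathcal L_{d+1}$. Their union over all $d$ is $\mathcal O$.
(ii) $\mathcal S_d$ is closed under $\oplus$, and $\mathcal L_d$ under $+$.
(iii) If $Q+\mathbf 1\in\mathcal S_{d+1}$ then $Q\in\mathcal L_d$. If $Q\oplus\mathbf 1\in\mathcal L_{d+1}$ then $Q\in\mathcal S_d$.

*Proof.* Closure under suborders and the inclusions follow by induction on $d$. So does closure under images of reductions $f$, because ${\downarrow}x$ covers ${\downarrow}f(x)$ and the preimage of a layer lies within one layer. By induction on its size, each finite order belongs to some $\mathcal L_d$. Items (ii) and (iii) follow from the definition, as $Q+\mathbf 1$ is a single layer. ∎

We can now state the results. The class $\mathcal S_1\cap\mathcal L_1$ consists of the orders with at most one element.

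**Theorem 1.** Let $\Gamma$ be a set of postulates valid in some nonempty order. Instance checking over $\mathcal K_\Gamma$ is polynomial if $\mathcal K_\Gamma$ is one of
$$\mathcal O,\quad\mathcal S_2,\quad\mathcal S_1,\quad\mathcal L_1,\quad\mathcal S_1\cup\mathcal L_1,\quad\mathcal S_1\cap\mathcal L_1 .$$
Otherwise it is coNP-hard.

**Theorem 2.** Let $\mathcal K$ be a hereditary class containing a nonempty order. Nominal-free instance checking over $\mathcal K$ is polynomial if $\mathcal K^*$ is one of
$$\mathcal O,\quad\mathcal S_1\cap\mathcal L_1,\quad\mathcal S_d,\quad\mathcal L_d,\quad\mathcal S_d\cup\mathcal L_d\qquad(d\ge1).\tag{2}$$
Otherwise it is coNP-hard, already for concepts built from concept names with $\sqcap$, $\mathbf T$ and $\exists U$.

## 3 A criterion for hardness

**Definition 3.** A *weak product* of finite orders $P$ and $Q$ is a finite order $R$ with a surjective labelling $\lambda=(\lambda_1,\lambda_2):R\to P\times Q$ such that:

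(W1) if $x<y$, then $\lambda_1(x)<\lambda_1(y)$ or $\lambda_2(x)<\lambda_2(y)$;

(W2) if $s\le\lambda(y)$ componentwise and $s\ne\lambda(y)$, then some $x<y$ has label $s$.

It is *exact* if $\lambda$ is a bijection. If $P=Q$, we speak of a weak or exact *square* of $P$.

The componentwise and the lexicographic order on $P\times Q$ are examples. For $P'\subseteq P$ and $Q'\subseteq Q$, the set $\lambda^{-1}(P'\times Q')$ is a weak product of $P'$ and $Q'$. Composing $\lambda_1$ and $\lambda_2$ with reductions preserves (W1) and (W2). Hence $R$ contains a weak product of any minor of $P$ and any minor of $Q$.

**Proposition 1.** Let $\mathcal K$ be hereditary.
(a) If some $P\in\mathcal K^*$ has no weak square in $\mathcal K$, then instance checking over $\mathcal K$ is coNP-hard, using only $\sqcap$, $\mathbf T$ and $\exists U$.
(b) If some $P\in\mathcal K$ has no exact square in $\mathcal K$, the same holds when nominals are also allowed.

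*Proof.* (a) Fix a reduction $f:\tilde P\to P$ with $\tilde P\in\mathcal K$. Introduce concept names $A_{X,Y}$ for $X,Y\subseteq P$ and individual names $a_{p,q}$ for $p,q\in P$. Write $D_{p,q}$ for $A_{\{p\},\{q\}}$. Let $G$ consist of all the axioms
$$A_{X,Y}\sqcap A_{X',Y'}\equiv A_{X\cap X',\,Y\cap Y'},\qquad\mathbf T(A_{X,Y})\equiv A_{\mathrm{Min}X,\,\mathrm{Min}Y},\qquad D_{p,q}(a_{p,q}).$$
Put $E_1=A_{\emptyset,P}$ and $E_2=A_{P,\emptyset}$.

Interpret $A_{X,Y}$ as $f^{-1}X$, and $a_{p,q}$ as an element of $f^{-1}(p)$. By (1), this is a model of $G$ on $\tilde P$, and $E_1$ is empty in it. Symmetrically, $G$ has a model on $\tilde P$ in which $E_2$ is empty.

We claim that $E_1$ and $E_2$ are not both empty in any $\mathcal K$-model of $G$. Suppose that they are. Then $A_{X,Y}$ is empty whenever $X$ or $Y$ is. Therefore an instance of $D_{p,q}$ belongs to $A_{X,Y}$ iff $p\in X$ and $q\in Y$. In particular, the nonempty sets $D_{p,q}$ are disjoint. Label the instances of $D_{p,q}$ with $(p,q)$.

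Take $y\in D_{p',q'}$ and $p,q\in P$, and let $X=\{p,p'\}$ and $Y=\{q,q'\}$.

- If some $x<y$ lies in $D_{p,q}$, then $y\notin\mathbf T(A_{X,Y})$. So $p'\notin\mathrm{Min}X$ or $q'\notin\mathrm{Min}Y$. This is (W1).
- If $p\le p'$, $q\le q'$ and $(p,q)\neq(p',q')$, then $\mathbf T(A_{X,Y})=D_{p,q}$. By well-foundedness some $x<y$ lies in $D_{p,q}$. This is (W2).

Select one element with each label, and close the selection under chosen witnesses for (W2). This terminates because the labels decrease. The result is a weak square of $P$ in $\mathcal K$, a contradiction.

Now let $\varphi$ be a 3CNF formula. For each variable $v$ take a copy $G^v$ of $G$ with fresh names, and put $F(v)=E_1^v$ and $F(\neg v)=E_2^v$. Let $Z$ be a fresh name. For each clause $l_1\vee l_2\vee l_3$ add
$$\exists U.F(l_1)\sqcap\exists U.F(l_2)\sqcap\exists U.F(l_3)\sqsubseteq Z .$$
The resulting KB $K_\varphi$ has polynomial size, as $G$ depends only on $\mathcal K$.

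Suppose that an assignment satisfies $\varphi$. On the single order $\tilde P$, interpret $G^v$ by the first model above if $v$ is true, and by the second if $v$ is false. Then $F(l)$ is empty for every true literal $l$, so we obtain a $\mathcal K$-model of $K_\varphi$ with $Z$ empty.

Conversely, take a $\mathcal K$-model of $K_\varphi$ falsifying $Z(a)$, and make $v$ true iff $E^v_1$ is empty. By the claim, $F(l)$ is nonempty for every false literal $l$. Hence no clause is false. Thus $K_\varphi\models_{\mathcal K}Z(a)$ iff $\varphi$ is unsatisfiable.

(b) Take $\tilde P=P$ and add the inclusions $D_{p,q}\sqsubseteq\{a_{p,q}\}$ to $G$. The two models on $P$ satisfy them, and the square obtained in the proof of the claim is now exact. ∎

## 4 Classes closed under weak products

Call a minor-closed class *convex* if it contains a weak product of any two of its members. We determine the convex classes by an induction that passes from $\mathcal K$ to its subclasses
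$$\mathcal K^+=\{Q: Q+\mathbf 1\in\mathcal K\},\qquad\mathcal K^\oplus=\{Q: Q\oplus\mathbf 1\in\mathcal K\}.$$

**Lemma 3.** If $\mathcal K$ is convex, so are $\mathcal K^+$ and $\mathcal K^\oplus$. Moreover, $\mathcal K^+$ is closed under $+$, and $\mathcal K^\oplus$ under $\oplus$.

*Proof.* Both classes are clearly minor-closed.

Let $Q_1,Q_2\in\mathcal K^+$, and let $R\in\mathcal K$ be a weak product of $Q_1+\{z\}$ and $Q_2+\{z\}$. By (W1), an element labelled $(z,z)$ is incomparable with all of $\lambda^{-1}(Q_1\times Q_2)$. This weak product therefore belongs to $\mathcal K^+$. By (W1) and (W2), the elements with labels in
$$(Q_1\times\{z\})\cup(\{z\}\times Q_2)\cup\{(z,z)\}$$
cover $Q_1+Q_2+\mathbf 1$. Hence $Q_1+Q_2\in\mathcal K^+$.

Let $Q_1,Q_2\in\mathcal K^\oplus$, and let $R\in\mathcal K$ be a weak product of $Q_1\oplus\{t\}$ and $Q=Q_2\oplus\{t\}$. Fix $y$ with label $(t,t)$. By (W2), the elements below $y$ with labels in $Q_1\times Q_2$ form a weak product of $Q_1$ and $Q_2$, and it belongs to $\mathcal K^\oplus$.

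Finally, consider the elements of $R$ with labels in $(Q_1\times\mathrm{Min}\,Q)\cup(\{t\}\times Q)$. Send those labelled $(q,m)$ with $q\in Q_1$ to $q\in Q_1$, and those labelled $(t,q)$ to $q\in Q$. This map onto $Q_1\oplus Q$ is strictly monotone by (W1), since nothing in $Q$ is below a minimal $m$. It is a reduction by (W2), since each $q\in Q$ satisfies $m\le q$ for some minimal $m$. Hence $Q_1\oplus Q_2\in\mathcal K^\oplus$. ∎

The next lemma shows that the two sides of the hierarchy remain different even when an order may be cut into a bounded number of pieces.

**Lemma 4.** For all $d\ge0$ and $k\ge1$ there are orders $O_{d,k}\in\mathcal L_d\cup\{\mathbf 1\}$ and $O'_{d,k}\in\mathcal S_d\cup\{\mathbf 1\}$ such that no cover of $O_{d,k}$ is a union of $k$ suborders in $\mathcal S_d$, and no cover of $O'_{d,k}$ is a union of $k$ suborders in $\mathcal L_d$.

*Proof.* For $d=0$ take $\mathbf 1$.

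Let $O_{d+1,k}$ be the disjoint union of $k+1$ copies of $O'_{d,k}$, and let $R=R_1\cup\dots\cup R_k$ cover it. The preimage of each copy meets some $R_i$ in an order outside $\mathcal L_d$, and two copies give the same $i$. These two intersections are nonempty and mutually incomparable, so they lie in one layer of $R_i$. Hence $R_i\notin\mathcal S_{d+1}$.

Let $O'_{d+1,k}$ be the ordinal sum of $k+1$ copies of $O_{d,k}$, numbered $0,\dots,k$ from the top, and let $R=R_1\cup\dots\cup R_k$ cover it. Let $Z_0$ be the preimage of copy $0$. Given a cover $Z_j$ of copy $j$, choose $i_j$ with $Z_j\cap R_{i_j}\notin\mathcal S_d$, and an element $x_j$ of this intersection. The elements below $x_j$ that are mapped to copy $j+1$ form a cover $Z_{j+1}$ of that copy. For some $j<l$ we have $i_j=i_l$. Since $Z_l\subseteq{\downarrow}x_j$, we get $R_{i_j}\notin\mathcal L_{d+1}$. ∎

Weak products, on the other hand, produce such decompositions.

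**Lemma 5.** Let $\mathcal K$ be convex, $P\in\mathcal K\setminus\mathcal K^+$ and $O\in\mathcal K^+$. Then some cover of $O$ is a union of at most $|P|$ suborders in $\mathcal K^\oplus$. If $P$ is a single layer, this cover is also a union of at most $|P|^2$ suborders in $(\mathcal K^+)^\oplus$.

*Proof.* Let $R\in\mathcal K$ be a weak product of $P$ and $O+\{z\}$. For each $v\in P$ choose an element $\hat v$ with label $(v,z)$. Fix a maximal $v_0\in P$, and for $a\in P$ let
$$D_a=\{x<\hat v_0:\lambda(x)\in\{a\}\times O\}.$$
Clearly $D_a\in\mathcal K^\oplus$. Let $D$ be the disjoint union of the orders $D_a$, with no comparabilities between them. By (W1) and (W2), $\lambda_2:D\to O$ is a reduction provided that it is onto.

Let $o\in O$. The set $\lambda^{-1}(P\times\{o\})$ covers $P$, and by (W1) none of its elements is above $\hat v_0$. If none were below $\hat v_0$, then $P+\mathbf 1$ would be a minor of $R$, contrary to $P\notin\mathcal K^+$. So $o$ is in the image of $D$, which proves the first statement.

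Now let $P$ be a single layer, and let $a\in P$. Choose a path $v_0,v_1,\dots,v_m=a$ in the incomparability graph of $P$, with $m<|P|$. Every $x\in D_a$ is below $\hat v_0$ and, by (W1), is not below $\hat v_m$. Hence $D_a$ is the union of the sets
$$D_{a,i}=\{x\in D_a: x<\hat v_i,\ x\not<\hat v_{i+1}\},\qquad i<m.$$
By (W1), $\hat v_i$ and $\hat v_{i+1}$ are incomparable. So no element of $D_{a,i}$ is above $\hat v_{i+1}$ either. Thus $R$ contains $(D_{a,i}\oplus\{\hat v_i\})+\{\hat v_{i+1}\}$, that is, $D_{a,i}\in(\mathcal K^+)^\oplus$. ∎

**Proposition 2.** A convex class containing a nonempty order is $\mathcal O$, $\mathcal S_1\cap\mathcal L_1$, or one of $\mathcal S_d$, $\mathcal L_d$ with $d\ge1$.

*Proof.* We first show, by induction on $d$, that every convex $\mathcal K$ satisfies

$(\mathrm A_d)$ if $\mathcal K\not\subseteq\mathcal S_d$, then $\mathcal L_d\subseteq\mathcal K$;

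$(\mathrm B_d)$ if $\mathcal K\not\subseteq\mathcal L_d$, then $\mathcal S_d\subseteq\mathcal K$.

The case $d=0$ is trivial.

For $(\mathrm B_{d+1})$, let $\mathcal K\not\subseteq\mathcal L_{d+1}$. Then $\mathcal K^\oplus\not\subseteq\mathcal S_d$. So $\mathcal K^\oplus$ contains $\mathbf 1$ and, by $(\mathrm A_d)$, all of $\mathcal L_d$. Being closed under $\oplus$, it contains $\mathcal S_{d+1}$, and so does $\mathcal K$.

For $(\mathrm A_{d+1})$, let $\mathcal K\not\subseteq\mathcal S_{d+1}$. Then $\mathcal K$ contains a single layer $P\notin\mathcal L_d$ with $|P|\ge2$. We claim that $\mathcal K^+\not\subseteq\mathcal L_d$. For $d=0$ this holds because $P$ contains $\mathbf 1+\mathbf 1$.

For $d\geq1$, suppose that $\mathcal K^+\subseteq\mathcal L_d$. Then $P\notin\mathcal K^+$, and $(\mathcal K^+)^\oplus\subseteq\mathcal S_{d-1}$ by Lemma 2(iii). By $(\mathrm A_d)$ we have $\mathcal L_d\subseteq\mathcal K$, and hence $\mathcal L_d\subseteq\mathcal K^+$ by Lemma 2(ii). Lemma 5 therefore applies to $P$ and $O_{d-1,|P|^2}$, and contradicts Lemma 4. This proves the claim.

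By the claim and $(\mathrm B_d)$, the class $\mathcal K^+$ contains $\mathcal S_d\cup\{\mathbf 1\}$. Each member of $\mathcal L_{d+1}$ is covered by the disjoint union of its suborders ${\downarrow}x\cup\{x\}$, and these belong to $\mathcal S_d\cup\{\mathbf 1\}$. By Lemma 3, $\mathcal L_{d+1}\subseteq\mathcal K^+\subseteq\mathcal K$. The induction is complete.

If $\mathcal K$ is contained in no class of the hierarchy, the statements $(\mathrm A_d)$ give $\mathcal K=\mathcal O$. Otherwise, let $d\geq 1$ be least such that $\mathcal K\subseteq\mathcal S_d$ or $\mathcal K\subseteq\mathcal L_d$. If exactly one of these inclusions holds, it is an equality by $(\mathrm A_d)$ or $(\mathrm B_d)$. If both hold and $d=1$, then $\mathcal K=\mathcal S_1\cap\mathcal L_1$.

Suppose that both hold and $d\ge2$. By Lemma 2(iii), $\mathcal K^+\subseteq\mathcal L_{d-1}$ and $\mathcal K^\oplus\subseteq\mathcal S_{d-1}$. By the minimality of $d$, $(\mathrm A_{d-1})$ and $(\mathrm B_{d-1})$ give $\mathcal S_{d-1}\cup\mathcal L_{d-1}\subseteq\mathcal K$. So $P=O'_{d-1,1}$ belongs to $\mathcal K\setminus\mathcal K^+$, and $O_{d-1,|P|}$ belongs to $\mathcal K^+$. The first statement of Lemma 5 now contradicts Lemma 4. ∎

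**Proposition 3.** Let $\mathcal K$ be minor-closed and contain a nonempty order. If every member of $\mathcal K$ has a weak square in $\mathcal K$, then $\mathcal K$ occurs in the list (2).

*Proof.* For a nonempty $P_0\in\mathcal K$, choose successively weak squares $P_{i+1}\in\mathcal K$ of $P_i$. Each $P_i$ is a minor of $P_{i+1}$. The minors of the orders $P_i$ form a convex class, since any two of them are minors of one $P_i$ and so have a weak product inside $P_{i+1}$. Thus $\mathcal K$ is a union of classes from Proposition 2. By Lemma 2(i), every such union occurs in (2). ∎

Exact squares are more restrictive.

**Lemma 6.** For every $d\ge2$, some member of $\mathcal L_d$ has no exact square in $\mathcal S_{d+1}$.

*Proof.* An exact square of $P+\mathbf 1$ contains $R+\mathbf 1$ for an exact square $R$ of $P$. By Lemma 2, it therefore suffices to find $P_d\in\mathcal L_d$ with no exact square in $\mathcal L_d$. We identify the elements of an exact square with their labels.

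Let $P_2$ consist of $r,s,t$ with $r<s$ and $r<t$. In an exact square in $\mathcal L_2$, each of $(s,r),(t,r)$ is comparable with each of $(r,s),(r,t)$, since they have a common upper bound. Both pairs are antichains by (W1), so one pair lies entirely below the other. Then some ${\downarrow}x$ is not a chain, a contradiction.

Let $P_3$ consist of $b,c,e,f$ with $b<e$, $b<f$ and $c<f$. Suppose that it has an exact square in $\mathcal L_3$, and restrict the second factor to a chain $0<1$. The ranked order ${\downarrow}(f,1)$ contains $(c,0)<(c,1)$ and $(b,1)$. As (W1) excludes $(b,1)<(c,1)$, we get $(c,0)<(b,1)<(e,1)$. So the ranked order ${\downarrow}(e,1)$ contains $(c,0)$ as well as $(b,0)<(e,0)$. But (W1) excludes both $(b,0)<(c,0)$ and $(c,0)<(e,0)$, a contradiction.

Finally, let $P_{d+2}=(P_d+\mathbf 1)\oplus\mathbf 1$, which belongs to $\mathcal L_{d+2}$. An exact square of it contains $(R+\mathbf 1)\oplus\mathbf 1$ for an exact square $R$ of $P_d$. If it belonged to $\mathcal L_{d+2}$, Lemma 2(iii) would give $R\in\mathcal L_d$. ∎

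## 5 Deciding entailment in polynomial time

By introducing fresh names as in [13], we may assume that $K$ is in normal form, that $\mathbf T$ is applied only to concept names, and that the query is $B_0(a)$, where $B_0$ is a concept name and both $B_0$ and $a$ occur in $K$. A query $R(a,b)$ is handled by adding $N(b)$ and $\exists R.N\sqsubseteq B_0$, with $N$ and $B_0$ fresh. These steps do not depend on the order and introduce no nominals.

Let $\mathcal N$ be the set of names $A$ such that $\mathbf T(A)$ occurs in $K$. Let $K^\bullet$ be the classical KB obtained by replacing each $\mathbf T(A)$ with a fresh name $A^\bullet$. In a model of $K$ we read $A^\bullet$ as $\mathbf T(A)$. A *type* is a set of concept names of $K^\bullet$, also read as their conjunction. The type of an element is the set of such names that it satisfies.

We use the following properties of the materialization calculus [18]. They are Lemmas 1–3 of the accompanying report, together with the monotonicity of Datalog, and are recalled in the proof of Theorem 2 of [13].

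**Fact.** Let $H$ be a classical $\mathcal{SROEL}(\sqcap,\times)$ KB in normal form, with at least one individual name. Its *constants* are its individual names and one auxiliary constant for each axiom $A\sqsubseteq\exists R.B$. Consistency of $H$ is decidable in polynomial time. If $H$ is consistent, one can compute in polynomial time a set of *active* constants, including the individual names, and a set $\mathit{tp}_H(c)$ of concept names for each of them, such that:

(F1) in every model of $H$, the conjunction $\mathit{tp}_H(c)$ has an instance, and $c^I$ is one if $c$ is an individual name;

(F2) $H$ has a finite model whose elements realize exactly the sets $\mathit{tp}_H(c)$, with each individual name $c$ realizing $\mathit{tp}_H(c)$;

(F3) adding axioms can only enlarge the set of active constants and the sets $\mathit{tp}_H(c)$.

We restrict the sets $\mathit{tp}_H(c)$ to the names of $K^\bullet$, and put $\mathit{tp}_H(c)=\emptyset$ if $c$ is not an active constant.

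### 5.1 The full language

**Proposition 4.** Instance checking is polynomial over each of the six classes in Theorem 1. Over $\mathcal O$, every query that is not entailed has a finite countermodel.

*Proof.* For $\mathcal O$, take a fresh role $W$ and fresh names $B^{\downarrow}$. Let $H$ extend $K^\bullet$ with the following axioms, for $A,B\in\mathcal N$:
$$A^\bullet\sqsubseteq A,\qquad A\sqsubseteq\exists W.A^\bullet,\qquad B\sqsubseteq B^{\downarrow},\qquad\exists W.B^{\downarrow}\sqsubseteq B^{\downarrow},$$
$$B^\bullet\sqcap\exists W.(A^\bullet\sqcap B^{\downarrow})\sqsubseteq A^\bullet.\tag{3}$$
A model of $K$ becomes a model of $H$ if we put $W=\{(x,y):y\le x\}$ and $B^{\downarrow}=\exists W.B$. Indeed, (3) holds because $z\le y\le x$, $z\in B$ and $x\in\mathbf T(B)$ imply $z=y=x$.

Conversely, take a model of $H$. For each $A\in\mathcal N$ and $x\in A\setminus A^\bullet$, choose a $W$-successor $y\in A^\bullet$ of $x$, and put $y\lhd x$. Let $<$ be the transitive closure of $\lhd$. Then
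$$z<x\ \text{ and }\ x\in B^\bullet\quad\text{imply}\quad z\notin B.\tag{4}$$
To see this, let $z\le y\lhd x$, where $y$ was chosen for $A$. If $z\in B$, then $y\in B^{\downarrow}$, and (3) gives $x\in A^\bullet$, a contradiction.

By (4), no name $A$ is used twice along a descending $\lhd$-sequence. So $<$ is a well-founded order. By (4) and the definition of $\lhd$, we have $\mathrm{Min}(A)=A^\bullet$ for all $A\in\mathcal N$. This is a model of $K$ on the same domain. Hence $K\models_{\mathcal O}B_0(a)$ iff $H\models B_0(a)$, and the Fact applies.

The case $\mathcal S_2$ is the result of [13] (Theorem 2 and the remark after it); another proof is given at the end of this section.

The case $\mathcal S_1$ reduces to it by adding $\mathbf T(A)\sqsubseteq\{o_A\}$ for each $A\in\mathcal N$, with $o_A$ fresh. Every linear model can be made to satisfy these axioms. Conversely, in a ranked model satisfying them each nonempty $A\in\mathcal N$ has a least element, so well-ordering each layer does not change $\mathbf T(A)$.

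For $\mathcal L_1$, replace $\mathbf T(A)$ with $A$. For $\mathcal S_1\cap\mathcal L_1$, also add $\top\sqsubseteq\{a\}$.

Finally, for hereditary classes $\mathcal K_1,\mathcal K_2$, every $(\mathcal K_1\cup\mathcal K_2)$-model is a $\mathcal K_1$-model or a $\mathcal K_2$-model. Otherwise the union of two offending finite suborders would belong to neither class. Hence
$$K\models_{\mathcal K_1\cup\mathcal K_2}F\quad\text{iff}\quad K\models_{\mathcal K_1}F\ \text{ and }\ K\models_{\mathcal K_2}F,\tag{5}$$
which settles $\mathcal S_1\cup\mathcal L_1$. ∎

Applied to $H$, the rules of [18] are thus a Datalog calculus for preferential entailment.

### 5.2 The hierarchy

Call a finite order labelled with types *correct* if, for each $A\in\mathcal N$, the elements whose label contains $A^\bullet$ are exactly the minimal ones among those whose label contains $A$. By (1), a cover of a correct order is correct under the inherited labelling.

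**Lemma 7.** Let $K$ be nominal-free, let $J$ be a model of $K^\bullet$, and let $f$ be a type-preserving surjection from a correct order $Y$ onto the domain of $J$. Then $K$ has a model on $Y$ in which every individual name has the same type as in $J$.

*Proof.* Interpret concept and role names by their preimages under $f$, and each individual name by any preimage of its value. The extension of every nominal-free concept is then the preimage of its extension in $J$. Hence all concept inclusions, assertions and role axioms of $K^\bullet$ remain true. By correctness, $A^\bullet$ coincides with $\mathbf T(A)$. ∎

Fix $d\ge2$, and let $\mathcal C$ be $\mathcal S_d$ or $\mathcal L_d$. We describe $\mathcal C$-models by a polynomial number of *points*, arranged in nested *blocks*. A block of *grade* $e$ stands for a suborder in $\mathcal S_e$.

The constants of $K^\bullet$ are called *roots*. Blocks are defined as follows.

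- If $\mathcal C=\mathcal S_d$, there is one *top block*, of grade $d$, whose *seeds* are all the roots. If $\mathcal C=\mathcal L_d$, each root is the only seed of a top block of grade $d-1$.
- The *members* of a block $\beta$ are its seeds and a new point $w_{\beta,A}$ for each $A\in\mathcal N$.
- If $\beta$ has grade $e\ge3$, each member of $\beta$ is the only seed of a *child* of $\beta$, of grade $e-2$.

Let $[\beta]$ be the set of members of $\beta$ and of its descendants. If $\beta$ has children $\gamma$, the sets $[\gamma]$ partition $[\beta]$. The points are the members of all blocks. For fixed $d$ there are polynomially many.

A *labelling* $t$ assigns a type to each point, and we write $B(x)$ for $B\in t(x)$. We close labellings under the following Horn rules, which use auxiliary relations $\le_\beta$. Here $x,y\in[\beta]$, $A\in\mathcal N$, and $B$ is any concept name of $K^\bullet$.

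(R1) $A^\bullet(x)\to A(x)$.

(R2) $A(x)\to A^\bullet(w_{\beta,A})$, if $\beta$ is a top block.

(R3) $A^\bullet(x),\,A(y)\to x\le_\beta y$.

(R4) $\le_\beta$ is reflexive and transitive, and $x\le_\beta y$ if $x,y\in[\gamma]$ for a child $\gamma$ of $\beta$.

(R5) $A^\bullet(x),\,A(y),\,y\le_\beta x\to A^\bullet(w_{\gamma,A})$, if $\gamma$ is a child of $\beta$ with $y\in[\gamma]$.

(R6) $A^\bullet(x),\,A(y),\,y\le_\beta x\to A^\bullet(y)$, if $\beta$ has grade 2.

(R7) $x\le_\beta y,\ y\le_\beta x,\ B(x)\to B(y)$, if $\beta$ has grade 1.

**Lemma 8.** If $t$ is closed under the rules, there is a correct order $X\in\mathcal C$ whose labels are exactly the types $t(x)$.

*Proof.* We order each $[\beta]$, by induction on the grade. Arrange the equivalence classes of the preorder $\le_\beta$ in a chain extending it, and take their ordinal sum. Within a class, proceed as follows.

- In grade 1, identify all the points. They have the same label by (R7).
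- In grade 2, leave them incomparable.
- In higher grades, the class is a union of sets $[\gamma]$ by (R4). Take the disjoint union of their orders.

By Lemma 2, a block of grade $e$ gets an order in $\mathcal S_e$. So the disjoint union $X$ of the top blocks belongs to $\mathcal C$.

We claim that, if $A^\bullet$ occurs in $[\beta]$, it marks exactly the minimal $A$-points of $[\beta]$. By (R1) and (R3), the $A^\bullet$-points lie in one class $L$, and no earlier class contains an $A$-point. So it suffices to consider $L$. In grade 1 the claim is clear, and in grade 2 it follows from (R6). In higher grades, (R5) shows that every child inside $L$ with an $A$-point has an $A^\bullet$-point, and the induction hypothesis applies to it.

By (R2), $A^\bullet$ occurs in every top block in which $A$ occurs. Hence $X$ is correct. ∎

For soundness, let $M$ be a $\mathcal C$-model of $K$. A *placement* $g$ maps points to elements of $M$. It is chosen freely on the roots. It is then extended from the top blocks downwards, together with sets $\Delta_\beta$:

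- For a top block, $\Delta_\beta$ is the whole domain if $\mathcal C=\mathcal S_d$. If $\mathcal C=\mathcal L_d$ and the seed is $c$, it is $\{u:u\le g(c)\}$.
- The element $g(w_{\beta,A})$ is chosen in $\mathbf T(A)\cap\Delta_\beta$ if this set is nonempty, and anywhere in $\Delta_\beta$ otherwise.
- If $\gamma$ is the child of $\beta$ with seed $x$, then $\Delta_\gamma$ consists of the elements $u\le g(x)$ in the layer of $\Delta_\beta$ containing $g(x)$.

Note that $g$ maps $[\beta]$ into $\Delta_\beta$.

**Lemma 9.** For every placement $g$, the rules are true when $B(x)$ is read as $g(x)\in B$, and $x\le_\beta y$ as "the layer of $g(x)$ in $\Delta_\beta$ is not above that of $g(y)$".

*Proof.* Two properties follow by induction from the top blocks downwards.

First, if $\beta$ has grade $e$, all finite suborders of $\Delta_\beta$ belong to $\mathcal S_e$. This follows from Definition 2, because each finite subset of a layer extends to a finite subset of that layer with connected incomparability graph. In particular, the layers of $\Delta_\beta$ are antichains in grade 2 and singletons in grade 1.

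Second, an element outside $\Delta_\beta$ that is below some element of $\Delta_\beta$ is below all of them. For top blocks there is no such element. For a child $\gamma$ of $\beta$, an element outside $\Delta_\gamma$ that is below one of its elements is either outside $\Delta_\beta$ or in a lower layer of $\Delta_\beta$. In both cases it is below all of $\Delta_\gamma$.

Rules (R1), (R3), (R4) and (R7) are now immediate. Rule (R2) holds by well-foundedness, since $\Delta_\beta$ is downward closed for a top block.

Under the premises of (R5) or (R6), the elements $g(x)\in\mathbf T(A)$ and $g(y)\in A$ lie in the same layer $L$ of $\Delta_\beta$. Take $u\in\mathbf T(A)$ with $u\le g(y)$. If $u$ were outside $\Delta_\beta$ or in a lower layer, we would have $u<g(x)$, which is impossible. So $u\in L$. In grade 2 this gives $u=g(y)$, proving (R6). In higher grades it gives $u\in\Delta_\gamma$, proving (R5). ∎

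**Proposition 5.** For fixed $d\ge2$ and $\mathcal C\in\{\mathcal S_d,\mathcal L_d\}$, nominal-free instance checking over $\mathcal C$ is polynomial. Every query that is not entailed has a finite countermodel with order in $\mathcal C$.

*Proof.* We alternate classical reasoning with the rules. Take a fresh individual name $\bar x$ for each point $x$. Start with the empty labelling $t$ and with $H=K^\bullet\cup\{\top(\bar x):x\text{ a point}\}$. A round consists of three steps.

1. If $H$ is inconsistent, answer "entailed".
2. Put $s(x)=\mathit{tp}_H(x)\cup\mathit{tp}_H(\bar x)$, and let $t'$ be the closure of $s$ under the rules. If $t'=t$, stop and answer "entailed" iff $B_0\in\mathit{tp}_H(a)$.
3. Add to $H$ the assertions $B(\bar x)$ for $B\in t'(x)$, and the inclusion $s(c)\sqsubseteq t'(c)$ for each root $c$. Replace $t$ with $t'$.

Normalizing the new inclusions creates no constants. We always have $t(x)\subseteq\mathit{tp}_H(\bar x)\subseteq s(x)\subseteq t'(x)$. So there are polynomially many rounds, each taking polynomial time.

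*Invariants.* Call a placement *$t$-admissible* if $g(c)$ is an instance of $t(c)$ for every root $c$. We show that at the start of each round:

(I1) if $H$ is consistent, then $H\models\mathit{tp}_H(c)\sqsubseteq t(c)$ for every root $c$;

(I2) every $\mathcal C$-model of $K$ has a $t$-admissible placement, and each such placement $g$ turns it into a model of $H$ when $\bar x$ is interpreted as $g(x)$.

Both hold initially. Suppose that they hold for a consistent $H$. The name $\bar c$ occurs only in assertions expressing that it is an instance of $t(c)$. So in any model of $H$ it can be reinterpreted as any instance of $t(c)$, and (F1) gives $H\models t(c)\sqsubseteq\mathit{tp}_H(\bar c)$. With (I1) we obtain
$$H\models\mathit{tp}_H(c)\sqsubseteq s(c).\tag{6}$$
Together with (F3) and the new inclusions, this gives (I1) for the next round.

Let $M$ be a $\mathcal C$-model of $K$. By (I2), (F1) and (6), each $s(c)$ has an instance in $M$, so $s$-admissible placements exist. Let $g$ be one. It is $t$-admissible, so by (I2) and (F1) every $g(x)$ is an instance of $s(x)$. By Lemma 9, every $g(x)$ is an instance of $t'(x)$. Since $g(c)$ can be any instance of $s(c)$, the new inclusions hold in $M$. The $t'$-admissible placements are exactly the $s$-admissible ones, and (I2) holds for the next round.

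*Correctness.* By (I2) and (F1), the answer "entailed" is always right.

Suppose that the procedure stops with $B_0\notin\mathit{tp}_H(a)$, and let $J$ be the model of $H$ given by (F2). Now $t$ is closed under the rules, $t(x)=\mathit{tp}_H(\bar x)$ for all points, and $\mathit{tp}_H(c)\subseteq t(c)$ for all roots. For active roots the last inclusion is an equality, by (I1) and (F2). Hence the types realized in $J$ are exactly the labels of the correct order $X\in\mathcal C$ given by Lemma 8.

Let $m$ be the size of $J$. If $\mathcal C=\mathcal L_d$, let $Y$ consist of $m$ disjoint copies of $X$. If $\mathcal C=\mathcal S_d$, obtain $Y$ by replacing each layer of $X$ with $m$ disjoint copies of it. As $d\ge2$, in both cases $Y$ belongs to $\mathcal C$. It covers $X$ and carries each label at least $m$ times. So there is a type-preserving surjection from $Y$ onto $J$, and Lemma 7 yields a finite $\mathcal C$-model of $K$ falsifying $B_0(a)$. ∎

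Only the last paragraph uses the absence of nominals. For $\mathcal C=\mathcal S_2$ one can instead give each element of $J$ the rank of some element of $X$ with the same type. This reproves the polynomial bound of [13], with nominals.

## 6 The dichotomies

*Proof of Theorem 2.* If $\mathcal K^*$ is not in the list (2), then by Proposition 3 some $P\in\mathcal K^*$ has no weak square in $\mathcal K^*$, and hence none in $\mathcal K$. Proposition 1(a) gives hardness.

Suppose that $\mathcal K^*$ is in the list. If $\mathcal K^*\subseteq\mathcal S_1\cup\mathcal L_1$, then $\mathcal K=\mathcal K^*$, because a cover of a finite chain or antichain contains a copy of it. Proposition 4 applies.

In the other cases, Propositions 4 and 5 and equivalence (5) show that nominal-free instance checking over $\mathcal K^*$ is polynomial, with finite countermodels. Every $\mathcal K$-model is a $\mathcal K^*$-model. Conversely, the order of a finite $\mathcal K^*$-countermodel has a cover in $\mathcal K$, since $\mathcal K$ is hereditary. By Lemma 7 this cover carries a countermodel. So $\mathcal K$ and $\mathcal K^*$ give the same answers. ∎

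*Proof of Theorem 1.* The six classes are tractable by Proposition 4. Let $\mathcal K_\Gamma$ be any other class. It is minor-closed by Lemma 1. If it is not in the list (2), Theorem 2 gives hardness. If it is, then $\mathcal L_d\subseteq\mathcal K_\Gamma\subseteq\mathcal S_{d+1}$ for some $d\ge2$, and hardness follows from Lemma 6 and Proposition 1(b). ∎

Both theorems also hold for subsumption. A subsumption is checked on a fresh individual, and the reduction in Proposition 1 works with the query $\top\sqsubseteq Z$.

**Corollary 1.** If $\mathcal S_2\subsetneq\mathcal K_\Gamma\subsetneq\mathcal O$, then instance checking over $\mathcal K_\Gamma$ is coNP-hard in the full language.

The lower bounds are tight for the best-known class in this interval.

**Corollary 2.** Instance checking under disjunctive rationality is coNP-complete, with or without nominals.

*Proof.* The finite interval orders form a minor-closed class that contains $\mathbf 1+\mathbf 2$ but not $\mathbf 2+\mathbf 2$. Every class in (2) that contains $\mathbf 1+\mathbf 2$ includes $\mathcal L_2$, and so contains $\mathbf 2+\mathbf 2$. Theorem 2 gives hardness.

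For the upper bound, guess a set $\mathcal N_0\subseteq\mathcal N$ and a map $r:\mathcal N_0\to\{1,\dots,n\}$, where $n=|\mathcal N|$. Add to $K^\bullet$ the inclusions $A^\bullet\sqsubseteq A$ for $A\in\mathcal N$, and $A\sqsubseteq\bot$ for $A\in\mathcal N\setminus\mathcal N_0$. For $A,B\in\mathcal N_0$ and fresh individual names $w_A$, also add
$$A^\bullet(w_A),\qquad A^\bullet\sqcap B\sqsubseteq B^\bullet\ \text{ if }r(A)\le r(B),\qquad\{w_A\}\sqcap B\sqsubseteq\bot\ \text{ if }r(A)<r(B).$$
We show that the query has an interval countermodel iff it has a classical countermodel for some guess.

Given an interval model, let $\mathcal N_0$ consist of the nonempty names in $\mathcal N$. Let $\mathrm{Up}(A)$ be the set of elements strictly above some instance of $A$. By the interval condition, these sets form a chain under inclusion. Choose $r$ so that $r(A)\le r(B)$ iff $\mathrm{Up}(B)\subseteq\mathrm{Up}(A)$. The inclusions $A^\bullet\sqcap B\sqsubseteq B^\bullet$ then hold. If there were no suitable $w_A$, each element of $\mathbf T(A)$ would belong to some $B$ with $\mathrm{Up}(B)\subsetneq\mathrm{Up}(A)$. Then $\mathrm{Up}(A)=\mathrm{Up}(\mathbf T(A))$ would be the union of a finite chain of its proper subsets, which is impossible.

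Conversely, take a classical model for some guess. Put $\rho(w_A)=r(A)$, which is well defined by the last group of axioms, and $\rho(x)=n+1$ for all other elements. Let $\ell(x)$ be the least $r(A)$ with $x\in A^\bullet$, or $n+1$ if there is none. Since $\ell\le\rho$, putting $y<x$ iff $\rho(y)<\ell(x)$ defines a well-founded interval order. For $B\in\mathcal N_0$, the least value of $\rho$ on $B$ is $r(B)$. So $x\in B$ is minimal in $B$ iff $\ell(x)\le r(B)$, and this holds iff $x\in B^\bullet$. ∎

## 7 Related Work

The closest work is [13], from which we take the language, the question about unranked orders, and the idea of representing $\mathbf T(A)$ by an auxiliary constant and comparing ranks by Horn rules. For a single block of grade 2, our rules are essentially theirs. Proposition 4 improves the coNP bound of [9] to polynomial time and extends it to the full language. Representing the preference relation by a role is known from expressive DLs [10], where negation and universal restrictions are available. Axiom (3) avoids both.

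Polynomial procedures for rational closure are given in [13, 5], and minimal entailment is studied in [11, 12]. These nonmonotonic problems are different from the one classified here.

For knowledge bases and queries consisting only of conditionals, preferential and ranked entailment coincide [19]. Example 1 shows that typicality assertions separate them, and this is why the intermediate classes matter. Friedman and Halpern [8] determine the complexity of conditional logics under several conditions on the models, in languages with all Boolean connectives. Disjunctive rationality is studied in [7, 3].

Deriving hardness from an implicit disjunction is a standard method for Horn DLs [1, 20]. Weak squares play a role similar to that of binary polymorphisms in temporal and poset constraint satisfaction [2, 16]. There the order is fixed and the language varies, whereas we fix the language and vary the orders. In modal logic, Hemaspaandra and Schnoor [14] classify satisfiability over universal Horn classes of frames, and Kikot et al. [15] study strictly positive logics, which are close to $\mathcal{EL}$ but have no minimality operator. We know of no earlier classification of preference orders by the tractability of typicality reasoning.

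## 8 Conclusions

We have classified monotonic entailment in $\mathcal{SROEL}(\sqcap,\times)$ with typicality, for all semantics given by $\top$-free universal postulates and, without nominals, for all hereditary classes of orders. Unless $\mathrm P=\mathrm{NP}$, the preferential, rational and linear semantics are the only nondegenerate tractable ones of the first kind. Without nominals there are infinitely many more.

Three questions remain open.

First, the lower bounds use the universal role, which is part of the language. The boundary may be different for fragments without it.

Second, postulates that mention $\top$ need not define hereditary classes, and are not covered.

Third, with nominals, the minor closure no longer suffices to classify an arbitrary hereditary class, unless $\mathrm P=\mathrm{NP}$. The orders of dimension at most three have minor closure $\mathcal O$, since every finite order is covered by a forest. Yet nominals can describe any given finite suborder, and recognizing these orders is NP-hard [22]. A classification in that generality would have to account for such recognition problems.

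## References

1. F. Baader, S. Brandt, C. Lutz. Pushing the $\mathcal{EL}$ envelope. IJCAI 2005.
2. M. Bodirsky, J. Kára. The complexity of temporal constraint satisfaction problems. *J. ACM* 57(2), 2010.
3. R. Booth, I. Varzinczak. Conditional inference under disjunctive rationality. AAAI 2021.
4. K. Britz, J. Heidema, T. Meyer. Semantic preferential subsumption. KR 2008.
5. G. Casini, U. Straccia, T. Meyer. A polynomial time subsumption algorithm for nominal safe $\mathcal{ELO}_\bot$ under rational closure. *Information Sciences* 501, 2019.
6. K. Fine. Logics containing K4, Part II. *J. Symbolic Logic* 50(3), 1985.
7. M. Freund. Injective models and disjunctive relations. *J. Logic and Computation* 3(3), 1993.
8. N. Friedman, J. Y. Halpern. On the complexity of conditional logics. KR 1994.
9. L. Giordano, V. Gliozzi, N. Olivetti, G. L. Pozzato. Prototypical reasoning with low complexity description logics: preliminary results. LPNMR 2009.
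10. L. Giordano, V. Gliozzi, N. Olivetti, G. L. Pozzato. Rational closure in $\mathcal{SHIQ}$. arXiv:1406.2023, 2014.
11. L. Giordano, V. Gliozzi, N. Olivetti, G. L. Pozzato. Reasoning about typicality in low complexity DLs: the logics $\mathcal{EL}^\bot\mathbf T_{min}$ and DL-Lite$_c\mathbf T_{min}$. IJCAI 2011.
12. L. Giordano, D. Theseider Dupré. ASP for minimal entailment in a rational extension of SROEL. *Theory and Practice of Logic Programming* 16, 2016.
13. L. Giordano, D. Theseider Dupré. Defeasible reasoning in $\mathcal{SROEL}$: from rational entailment to rational closure. *Fundamenta Informaticae* 161, 135–161, 2018. arXiv:1803.08885.
14. E. Hemaspaandra, H. Schnoor. On the complexity of elementary modal logics. STACS 2008.
15. S. Kikot, A. Kurucz, Y. Tanaka, F. Wolter, M. Zakharyaschev. Kripke completeness of strictly positive modal logics over meet-semilattices with operators. arXiv:1708.03403.
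16. M. Kompatscher, T. V. Pham. A complexity dichotomy for poset constraint satisfaction. arXiv:1603.00082.
17. S. Kraus, D. Lehmann, M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence* 44, 1990.
18. M. Krötzsch. Efficient inferencing for OWL EL. JELIA 2010. Proofs in the technical report *Efficient inferencing for the description logic underlying OWL EL*, Institute AIFB, KIT, 2010.
19. D. Lehmann, M. Magidor. What does a conditional knowledge base entail? *Artificial Intelligence* 55, 1992.
20. C. Lutz, F. Wolter. The data complexity of description logic ontologies. *Logical Methods in Computer Science* 13(4), 2017.
21. H. Rott. Four floors for the theory of theory change: the case of imperfect discrimination. JELIA 2014.
22. M. Yannakakis. The complexity of the partial order dimension problem. *SIAM J. Algebraic and Discrete Methods* 3(3), 1982.
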